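# Reach and cost of emulating spatial extremes via exponentially tilted max-id models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The XVAE emulator of spatial extremes rests on a max-infinitely divisible model with one exponentially tilted positive-stable variable at each knot. The coefficient of tail dependence of this model is always $1/2$ or $1$, whereas positively correlated Gaussian data have an intermediate coefficient $\eta$. We ask which dependence curves $\chi(u)$ the model can follow at finite levels, and how many knots it needs to follow them up to a return period $T$. We show that the weak limits of the model are exactly the max-self-decomposable laws, and we characterize the attainable curves by two monotonicity conditions. For targets with $1/2<\eta<1$, the optimal number of knots has three regimes. At a fixed stability index $\alpha$, it is of order $T$ when all knots share one tilting parameter. With knot-specific tilting, it is of order $\log T$ when $\alpha\ne\eta$ and of order $\log\log T$ when $\alpha=\eta$. The last rate is optimal over all parameters, and above an explicit tolerance its sharp constant is $1/\log(1/\eta)$. For Gaussian targets, it follows that a model can pass equal-level diagnostics with exponentially fewer knots than the full joint tail requires.

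## 1 Introduction

An emulator of spatial extremes is valuable chiefly because it can simulate events rarer than those on record. Its dependence model must therefore be accurate over a long but finite range of return periods. Theory for such models usually describes something else, namely the limit of a fixed model as the return period tends to infinity.

The difference matters for the XVAE of Zhang et al. (2023). Their max-infinitely divisible (max-id) model gives each knot its own tilting parameter, so that asymptotic dependence and independence can coexist in one domain. In the limit, however, the joint tail of a pair decays either like a marginal tail or like that of an independent pair. Gaussian processes lie strictly between these cases, and yet Zhang et al. (2023) emulate Gaussian data well. This raises the question of how far into the tail $K$ knots can sustain a dependence that the model does not have in the limit, and of which dependence structures are within reach at all.

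We answer in three steps. First, we identify the weak closure of the model in every dimension. Second, we determine which curves $\chi(u)$ it can approximate, and find that some max-id curves are excluded. Third, and chiefly, we prove matching upper and lower bounds on the number of knots. At fixed $\alpha$, the return period reached by $K$ knots is linear in $K$ under the common tilt of Bopp et al. (2021). Under knot-specific tilts it is exponential in $K$, and it becomes doubly exponential precisely when $\alpha$ equals the coefficient of tail dependence of the target.

Section 2 recalls the model and earlier work. Section 3 states the results, Section 4 applies them to Gaussian processes, and Section 5 discusses their scope. All proofs are in the appendices.

## 2 Background

### 2.1 Extremal dependence at finite levels

For a pair with copula $C$, the probability that one component exceeds its $u$-quantile, given that the other does, is
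$$\chi(u)=\frac{1-2u+C(u,u)}{1-u}.$$
We call $t=1/(1-u)$ the return period. The pair has coefficient of tail dependence $\eta$ if $\chi(1-1/t)$ is regularly varying with index $1-1/\eta$ (Ledford and Tawn, 1996). Our main targets are curves satisfying
$$\chi^*(1-1/t)\sim c^*\,t^{1-1/\eta}(\log t)^\beta,\qquad t\to\infty,\tag{1}$$
with $c^*>0$, $1/2<\eta<1$ and $\beta\in\mathbb R$. Examples include positively correlated Gaussian pairs and inverted max-stable pairs (Wadsworth and Tawn, 2012).

Models with intermediate $\eta$ are commonly built on a latent Gaussian field (Huser and Wadsworth, 2019; Huser et al., 2021; Shi et al., 2024). They lack the conditional independence across sites that makes the following construction scalable.

### 2.2 The tilted max-id model

At sites $j=1,\dots,d$, the model of Zhang et al. (2023) is
$$X_j=\epsilon_j\Big(\sum_{k=1}^K\omega_{kj}^{1/\alpha}Z_k\Big)^{\alpha_0},\qquad 0<\alpha<1,\quad \alpha_0>0.\tag{2}$$
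The variables $\epsilon_j$ and $Z_k$ are independent, with $\Pr(\epsilon_j\le x)=\exp\{-(x/\tau)^{-1/\alpha_0}\}$ and
$$\mathbb E e^{-vZ_k}=e^{-\psi_k(v)},\qquad \psi_k(v)=(\gamma_k+v)^\alpha-\gamma_k^\alpha,\qquad \gamma_k\ge0 .$$
The basis weights satisfy $\omega_{kj}\ge0$ and $\sum_k\omega_{kj}=1$. The choice $\gamma_k\equiv0$ gives the max-stable model of Reich and Shaby (2012). A *common tilt* $\gamma_k\equiv\gamma$ gives the dependence structure of Bopp et al. (2021), conditionally on their basis functions.

With arbitrary locations $m_j$, the vectors $(\log X_j-m_j)_{j\le d}$ have exactly the distribution functions
$$G(\boldsymbol x)=\exp\Big\{-\sum_{k=1}^K\psi_k\Big(\sum_{j=1}^dw_{kj}e^{-x_j/\alpha_0}\Big)\Big\},\tag{3}$$
where the only constraints on the weights are $w_{kj}\ge0$ and $\sum_kw_{kj}>0$.

We treat the weights as free parameters, as Ma et al. (2025) do in a variant of the XVAE. For two distinct sites in the plane less than $2r$ apart, this amounts to placing the knots of the Wendland basis $(1-\text{distance}/r)_+^2$ freely. Indeed, for small $\varepsilon$ there is a point at distance $r\{1-(\varepsilon\omega_{kj})^{1/2}\}$ from site $j$ for both $j=1,2$.

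**Remark 1.** Every pair in (2) has $\eta=1$ if an untilted knot covers both sites, and $\eta=1/2$ otherwise; see Appendix A.1. The value $\alpha/(1+\alpha)$ in Theorem 3.3(b) of Zhang et al. (2023) should read $1/2$, since $C(u,u)\ge u^2$. We do not use that theorem.

### 2.3 Related approximation results

Fougères et al. (2013) showed that positive-stable mixtures are dense among max-stable laws, which covers the untilted case. Bopp et al. (2021) proved that a common positive tilt gives asymptotic independence, and Zhang et al. (2023) determined the limiting dependence class under knot-specific tilts. We know of no earlier description of the closure of the tilted models, and of no bounds on $K$ in terms of the return period.

Two known classes will appear. A distribution function $G$ on $\mathbb R^d$ is *max-self-decomposable* if, for every $h>0$,
$$G(\boldsymbol x)=G(\boldsymbol x+h\boldsymbol 1)\,G_h(\boldsymbol x)\tag{4}$$
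for some distribution function $G_h$ on $[-\infty,\infty)^d$. These laws arise as limits of shifted maxima of independent vectors that need not be identically distributed. They were studied, with integral representations, by Gerritse (1986) and Pancheva (1990). The second class consists of the diagonals of the semilinear copulas of Durante et al. (2008).

## 3 Main results

We say that a model *tracks* $\chi^*$ on $[T_0,T]$ with tolerance $M>1$ if
$$M^{-1}\le\frac{\chi(1-1/t)}{\chi^*(1-1/t)}\le M,\qquad T_0\le t\le T.$$
Equivalently, its joint exceedance probabilities are correct within a factor $M$.

### 3.1 Attainable dependence structures

We begin by leaving the number of knots unrestricted.

**Theorem 3.1.** *A distribution on $\mathbb R^d$ is a weak limit of distributions of the form (3) if and only if it is max-self-decomposable. The same holds for models with a common tilt.*

The proof is in Appendix A.2. Tilting thus enlarges the scope of the model from limits of identically distributed maxima to limits of nonstationary maxima. The next result discards the margins and gives an explicit criterion.

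**Theorem 3.2.** *Let $C^*$ be a bivariate copula with curve $\chi^*$ and diagonal $\delta(u)=C^*(u,u)$. The following are equivalent.*

*(a) $\chi^*$ is a pointwise limit on $(0,1)$ of curves of the model (2).*

*(b) $\delta(u)/u$ is nondecreasing and $\delta(u)/u^2$ is nonincreasing.*

*(c) For all $M>1$ and $1<T_0<T$, a model with at most $6+12\log T/\log M$ knots tracks $\chi^*$ on $[T_0,T]$ with tolerance $M$.*

The proof is in Appendix A.3. Condition (b) is the one that describes semilinear diagonals in Durante et al. (2008).

**Remark 2.** Not every max-id curve is attainable. Take a unit-rate Poisson process on $\mathbb R$. Let $E_1$ be the distance from $0$ to the next point on its right, and $E_2$ the distance from $\log4$ to the next point on its left. The copula of $(e^{-E_1},e^{-E_2})$ is max-id, because raising it to a power only changes the rate. It has $\delta(1/4)=\delta(1/2)=1/4$, whereas every model has $C(1/4,1/4)\le C(1/2,1/2)/2$. Its uniform distance from every model copula is therefore at least $1/12$.

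**Remark 3.** The first condition in (b) says that $\{1-\chi(u)\}(1-u)/u$ is nonincreasing, which limits how fast dependence can weaken. It survives averaging over sites. Hence the averaged radius of exceedances (ARE) used by Zhang et al. (2023), computed on a grid of total area $A$, always makes $\{A-\pi\,\mathrm{ARE}^2(u)\}(1-u)/u$ nonincreasing under (2). This can be examined on data before any model is fitted.

### 3.2 The optimal number of knots

By Theorem 3.1, knot-specific tilting does not enlarge the closure. We now show that it changes the cost of approximation drastically.

Let $K(T)$ be the least number of knots in a model that tracks $\chi^*$ on $[T_0,T]$ with tolerance $M$. A subscript $\alpha$ means that the stability index is prescribed, and a superscript "com" means that the tilt is common. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$.

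**Theorem 3.3.** *Let $\chi^*$ satisfy (1), and fix $M>1$ and $\alpha\in(0,1)$. For every sufficiently large fixed $T_0$, the following hold as $T\to\infty$.*

*(a) $K(T)\asymp K_\eta(T)\asymp\log\log T$. If $M^2>(2-\eta)\eta^{-|\beta|}$, then both quantities equal*
$$\frac{\log\log T}{\log(1/\eta)}+O(\log\log\log T).$$

*(b) If $\alpha\neq\eta$, then $K_\alpha(T)\asymp\log T$. Moreover, $K_{\alpha'}(T)\gtrsim|\alpha'-\eta|\log T$ uniformly in $\alpha'\in(0,1)$.*

*(c) $K_\alpha^{\rm com}(T)\asymp T$. If the index may be chosen depending on $T$, then still $K^{\rm com}(T)\ge T^{1-\eta-o(1)}$.*

The proof is in Appendix B. Under the condition on $M$ in (a), the largest return period that $K$ knots can reach is $\exp\{\eta^{-K+O(\log K)}\}$.

The mechanism is as follows. Give each site an untilted knot of its own, and add a shared tilted knot with very unequal weights. Over a long range of levels, the shared variable acts like a stable variable at one site and like a light-tailed variable at the other. In that range it contributes a multiple of $t^{-1/\alpha}$ to the joint exceedance probability. The range can extend from $t$ almost to $t^{1/\alpha}$, so each knot multiplies $\log T$ by about $1/\alpha$. The lower bounds show that no other arrangement does better.

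**Remark 4.** The index $\alpha$ is usually read as a nugget parameter, and it has no influence on the limiting coefficient in Remark 1. By (b), however, any sequence of tracking models with $o(\log T)$ knots has $\alpha\to\eta$. In economical models, $\alpha$ is therefore the coefficient of tail dependence at finite levels.

## 4 Application to Gaussian processes

Let $(U_1,U_2)$ have a Gaussian copula with correlation $\rho\in(0,1)$. By Ledford and Tawn (1996, 1997), condition (1) holds with $\eta=(1+\rho)/2$ and $\beta=-\rho/(1+\rho)$, and for fixed $\lambda>1$,
$$\frac{\Pr\{U_1>1-1/(\lambda t),\,U_2>1-1/t\}}{\Pr\{U_1>1-1/t,\,U_2>1-1/t\}}\to\lambda^{-1/(1+\rho)},\qquad t\to\infty.\tag{5}$$
For example, when $\rho=1/2$ the tolerance $M=1.2$ meets the condition in Theorem 3.3(a), so that $K(T)\sim\log\log T/\log(4/3)$. The next result describes when this economy is lost.

**Corollary 4.1.** *Consider a Gaussian vector at $d\ge2$ sites with all pairwise correlations in $(0,1)$. Fix $M>1$ and a sufficiently large $T_0$.*

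*(a) The least number of knots needed to track all pairwise curves is of order $\log\log T$ if the correlations are all equal, and of order $\log T$ otherwise.*

*(b) Let $d=2$. There is $\lambda>1$ such that $K\gtrsim\log T$ for every model whose joint exceedance probabilities are correct within a factor $M$ at the pairs of return periods $(t,t)$, $(\lambda t,t)$ and $(t,\lambda t)$, for all $T_0\le t\le T$.*

The proof is in Appendix B.5. It is well known that the diagonal does not determine a joint tail (Ledford and Tawn, 1997; Siburg, 2026). Part (b) shows that for this model the discrepancy is forced: a model with $o(\log T)$ knots that tracks a Gaussian $\chi(u)$ must be wrong at unequal levels. Since $\chi(u)$ and the ARE both use equal levels, a diagnostic at unequal levels would be a useful addition.

## 5 Concluding remarks

We have determined what the tilted max-id model can approximate and what an intermediate tail costs. Knot-specific tilting was introduced to let the dependence class vary over space. It also reduces the number of knots for a single pair from a power of $T$ to $\log\log T$.

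These results concern the distribution (2) with freely chosen weights. They do not address reconstructions drawn from the encoder given observed data, nor whether training finds the economical configurations. We have not optimized $T_0$. The leading constant for tolerances close to one remains open, as does the closure at many sites under a fixed radial basis.

## References

Beylkin, G. and Monzón, L. (2010). Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.* 28, 131–149.

Bopp, G. P., Shaby, B. A. and Huser, R. (2021). A hierarchical max-infinitely divisible spatial model for extreme precipitation. *J. Amer. Statist. Assoc.* 116, 93–106.

Durante, F., Kolesárová, A., Mesiar, R. and Sempi, C. (2008). Semilinear copulas. *Fuzzy Sets and Systems* 159, 63–76.

Feldmann, A. and Whitt, W. (1998). Fitting mixtures of exponentials to long-tail distributions to analyze network performance models. *Performance Evaluation* 31, 245–279.

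Fougères, A.-L., Mercadier, C. and Nolan, J. P. (2013). Dense classes of multivariate extreme value distributions. *J. Multivariate Anal.* 116, 109–129.

Gerritse, G. (1986). Supremum self-decomposable random vectors. *Probab. Theory Related Fields* 72, 17–33.

Huser, R., Opitz, T. and Thibaud, E. (2021). Max-infinitely divisible models and inference for spatial extremes. *Scand. J. Statist.* 48, 321–348.

Huser, R. and Wadsworth, J. L. (2019). Modeling spatial processes with unknown extremal dependence class. *J. Amer. Statist. Assoc.* 114, 434–444.

Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. *Biometrika* 83, 169–187.

Ledford, A. W. and Tawn, J. A. (1997). Modelling dependence within joint tail regions. *J. R. Stat. Soc. B* 59, 475–499.

Ma, X., Zhang, L. and Wikle, C. K. (2025). Modeling spatio-temporal extremes via conditional variational autoencoders. arXiv:2512.06348.

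Pancheva, E. (1990). Selfdecomposable distributions for maxima of independent random vectors. *Probab. Theory Related Fields* 84, 267–278.

Reich, B. J. and Shaby, B. A. (2012). A hierarchical max-stable spatial model for extreme precipitation. *Ann. Appl. Stat.* 6, 1430–1451.

Shi, M., Zhang, L., Risser, M. D. and Shaby, B. A. (2024). Spatial scale-aware tail dependence modeling for high-dimensional spatial extremes. arXiv:2412.07957.

Siburg, K. F. (2026). Comparing and measuring intermediate tail dependence. arXiv:2610.35325.

Wadsworth, J. L. and Tawn, J. A. (2012). Dependence modelling for spatial extremes. *Biometrika* 99, 253–272.

Zhang, L., Ma, X., Wikle, C. K. and Huser, R. (2023). Flexible and efficient emulation of spatial extremes processes via variational autoencoders. arXiv:2307.08079.

## Appendix A Technical details

### A.1 Properties of a single knot

Fix two sites. We call $a=-\log u$ a *level*, so that the return period $t$ has level $a_t=-\log(1-1/t)\sim1/t$. Define $x=x(a)$ and $y=y(b)$ by
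$$\sum_kp_k=a,\qquad\sum_kq_k=b,\qquad\text{where } p_k=\psi_k(w_{k1}x),\quad q_k=\psi_k(w_{k2}y).$$
Put
$$L_k(a,b)=p_k+q_k-\psi_k(w_{k1}x+w_{k2}y),\qquad L=\sum_kL_k.$$
A single argument means that $a=b$. Since $\psi_k$ is increasing and concave, $0\le L_k\le\min(p_k,q_k)$ and $L_k$ is nondecreasing in each argument.

The copula is $C(e^{-a},e^{-b})=e^{-a-b+L(a,b)}$. The joint exceedance probability is therefore
$$P(a,b)=(1-e^{-a})(1-e^{-b})+e^{-a-b}\{e^{L(a,b)}-1\}=\{ab+L(a,b)\}\{1+O(a+b)\},\tag{A.1}$$
where the error term is uniform over all models.

Let
$$\psi(r)=(1+r)^\alpha-1,\qquad\phi(r)=1-(1+r)^{\alpha-1},\qquad\Phi(r,s)=\psi(r)+\psi(s)-\psi(r+s).$$
Set $g_k=\gamma_k^\alpha$. For a tilted knot, set also $r_k=w_{k1}x/\gamma_k$ and $s_k=w_{k2}y/\gamma_k$, so that
$$p_k=g_k\psi(r_k),\qquad q_k=g_k\psi(s_k),\qquad L_k=g_k\Phi(r_k,s_k).$$
The numbers $g_k$, $r_k/x$ and $s_k/y$ may be prescribed freely.

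A tilted knot is *saturated* at site 1 if $r_k\ge1$, that is, if $p_k\ge\sigma_k:=g_k\psi(1)$. Saturation at site 2 is defined likewise. Untilted knots count as saturated at both sites.

Direct differentiation gives $\alpha\psi_k(v)\le v\psi_k'(v)\le\psi_k(v)$. Hence
$$a'/a\le x(a')/x(a)\le(a'/a)^{1/\alpha},\qquad a\le a',\tag{A.2}$$
and the same holds for $y$.

**Lemma A.1.**

*(a) For all $r,s\ge0$, $\ \psi(s)\,\phi\{r/(1+s)\}\le\Phi(r,s)\le\psi(s)\,\phi(r)$.*

*(b) If knot $k$ is saturated at one or both sites, then $L_k\asymp\min(p_k,q_k)$. Otherwise $L_k\asymp\alpha g_kr_ks_k$. The constants depend only on a lower bound for $1-\alpha$.*

*(c) $L(a)\le(2-2^\alpha)a$.*

*Proof.* Part (a) follows from
$$\Phi(r,s)=\int_0^s\{\psi'(v)-\psi'(r+v)\}\,dv=\int_0^s\psi'(v)\,\phi\Big(\frac r{1+v}\Big)dv.$$

We have $(1-\alpha)r/(1+r)\le\phi(r)\le r/(1+r)$. For $s\le r$, part (a) therefore gives
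$$\tfrac13(1-\alpha)\min(1,r)\,\psi(s)\le\Phi(r,s)\le\min(1,r)\,\psi(s).$$
Since $\alpha s/2\le\psi(s)\le\alpha s$ on $[0,1]$, this proves (b) for tilted knots. For an untilted knot, let $\gamma_k\downarrow0$ with $x$ and $y$ fixed.

Finally, $\psi_k(v)/v^\alpha$ is nondecreasing, so $\psi_k^{1/\alpha}$ is superadditive. Thus
$$\psi_k(w_{k1}x+w_{k2}y)\ge(p_k^{1/\alpha}+q_k^{1/\alpha})^\alpha\ge2^{\alpha-1}(p_k+q_k).$$
Summing over $k$ gives (c). ∎

Remark 1 follows at once. For a fixed model and $a\to0$, each tilted knot contributes $O(xy)=O(a^2)$ to $L$. An untilted knot contributes an amount of order $a$ if it covers both sites, and nothing otherwise.

### A.2 Proof of Theorem 3.1

*Necessity.* We use the standard self-decomposability of $Z_k$. For $c=e^{-h/\alpha_0}$,
$$\psi_k(v)-\psi_k(cv)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-vz})\,\frac{e^{-\gamma_kz}-c^\alpha e^{-\gamma_kz/c}}{z^{1+\alpha}}\,dz$$
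is the Laplace exponent of a variable $R_k\ge0$. Taking the $R_k$ independent, we see that (3) satisfies (4) with
$$G_h(\boldsymbol x)=\mathbb E\exp\Big(-\sum_{k,j}R_kw_{kj}e^{-x_j/\alpha_0}\Big).$$
Along a weakly convergent sequence of models, the factors $G_h\ge G$ are tight on $[-\infty,\infty)^d$. Hence (4) passes to the limit.

*Sufficiency.* Consider the *ramp laws*
$$\exp\Big\{-\sum_{k=1}^Kc_k\max_j(z_{kj}-x_j)_+\Big\},\tag{A.3}$$
where $c_k>0$, $z_{kj}\in[-\infty,\infty)$, and some $z_{kj}$ is finite for each $j$. They are discrete versions of the integral representation of Gerritse (1986), although we argue directly.

In (3), take $\alpha=\varepsilon^2$, $\alpha_0=\varepsilon$, $\gamma_k^\alpha=c_k/\varepsilon$ and $w_{kj}=\gamma_ke^{z_{kj}/\varepsilon}$. As $\varepsilon\to0$, the $k$th term of the exponent is
$$\frac{c_k}{\varepsilon}\Big[\Big\{1+\sum_je^{(z_{kj}-x_j)/\varepsilon}\Big\}^{\varepsilon^2}-1\Big]\to c_k\max_j(z_{kj}-x_j)_+ .$$
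So (A.3) is a weak limit of $K$-knot models. These have a common tilt if the $c_k$ are equal.

Now let $G$ satisfy (4), let $\boldsymbol\zeta\sim G_h$, and define
$$V_h(\boldsymbol x)=\frac1h\,\mathbb E\max_j(\zeta_j-x_j)_+=\frac1h\int_0^\infty\{1-G_h(\boldsymbol x+s\boldsymbol 1)\}\,ds .$$
We claim that $e^{-V_h}\to G$ pointwise as $h\to0$.

Suppose first that $G(\boldsymbol x)>0$. Iterating (4) gives $G(\boldsymbol x)=\prod_{n\ge0}G_h(\boldsymbol x+nh\boldsymbol 1)$. Every factor is at least $G(\boldsymbol x)/G(\boldsymbol x+h\boldsymbol 1)$, which tends to one by right-continuity. Therefore
$$\sum_{n\ge0}\{1-G_h(\boldsymbol x+nh\boldsymbol 1)\}\to-\log G(\boldsymbol x).$$
By monotonicity, this sum differs from $V_h(\boldsymbol x)$ by at most its first term, which tends to zero.

Suppose next that $G(\boldsymbol x)=0$, and let $s_0=\inf\{s\ge0:G(\boldsymbol x+s\boldsymbol 1)>0\}$. If $s_0=0$, then $\liminf V_h(\boldsymbol x)\ge-\log G(\boldsymbol x+s\boldsymbol 1)$ for every $s>0$, and this bound diverges as $s\downarrow0$. If $s_0>0$, then (4) forces $G_h(\boldsymbol x+s\boldsymbol 1)=0$ for $s$ just below $s_0$, and hence for all $s<s_0$. In that case $V_h(\boldsymbol x)\ge s_0/h$. This proves the claim.

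The function $V_h$ is finite wherever $G>0$, and therefore everywhere, because its integrand is Lipschitz in $\boldsymbol x$. Each $\zeta_j$ is finite with positive probability, since otherwise the $j$th margin of $G$ would be invariant under a shift. By the strong law of large numbers and the Lipschitz property, $e^{-V_h}$ is a pointwise limit of ramp laws with $c_k=1/(hK)$ and with $\boldsymbol z_k$ drawn independently from $G_h$. Hence $e^{-V_h}$, and then $G$, lie in the closure of the models with a common tilt. ∎

### A.3 Proof of Theorem 3.2

Write $\delta(e^{-a})=e^{-2a+\Lambda(a)}$. Condition (b) says that $\Lambda$ is nondecreasing and 1-Lipschitz. Note that $\Lambda(0)=0$.

*(a) implies (b).* It suffices to treat a model. Put $v_k=w_{k1}x$, $\tilde v_k=w_{k2}y$ and $V=a+b-L=\sum_k\psi_k(v_k+\tilde v_k)$. Omitting terms with a zero weight, we have
$$\partial_aV=\frac{\sum_kv_k\psi_k'(v_k+\tilde v_k)}{\sum_kv_k\psi_k'(v_k)},\qquad\partial_bV=\frac{\sum_k\tilde v_k\psi_k'(v_k+\tilde v_k)}{\sum_k\tilde v_k\psi_k'(\tilde v_k)}.$$
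Each ratio is at most one by concavity. Since $v\psi_k'(v)$ is increasing, each denominator is at most the sum of the two numerators. Thus $1\le\partial_aV+\partial_bV\le2$, which means that $0\le dL(a)/da\le1$.

*(b) implies (c).* Let $P^*(a)$ be the joint exceedance probability of the target. It is continuous and nondecreasing, and $P^*(a_T)\ge T^{-2}$. Choose nodes $0=A_0<A_1=a_T<\dots<A_n=a_{T_0}$ such that $P^*(A_{i+1})\le M^{1/2}P^*(A_i)$ for $i\ge1$. This is possible with $n\le2+4\log T/\log M$. Let $\pi_i\in[0,1]$ be the slope of the linear interpolant of $\Lambda$ on $[A_{i-1},A_i]$.

Form a ramp law with the points $(z_i,z_i)$, $(z_i,-\infty)$ and $(-\infty,z_i)$ for $i\le n$. Give them the coefficients $\pi_iN^i$, $(1-\pi_i)N^i$ and $(1-\pi_i)N^i$, and drop any with a zero coefficient. Both margins have exponent $a(z)=\sum_iN^i(z_i-z)_+$. Choose $z_1>z_2>\cdots$ recursively so that $a(z_i)=A_{i-1}$. On $[A_{i-1},A_i]$, the function $L$ of this law has slope
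$$\frac{\sum_{l\le i}\pi_lN^l}{\sum_{l\le i}N^l}\to\pi_i,\qquad N\to\infty.$$
Its joint exceedance probability thus converges uniformly on $[0,A_n]$ to a nondecreasing function that agrees with $P^*$ at the nodes. This limit is within a factor $M^{1/2}$ of $P^*$ on $[A_1,A_n]$.

Ramp laws have continuous margins, so by Appendix A.2 their copulas are uniform limits of model copulas with at most $3n$ knots. Since $P^*\ge T^{-2}$ on $[A_1,A_n]$, statement (c) follows.

*(c) implies (a).* Let $M\downarrow1$, $T_0\downarrow1$ and $T\to\infty$. ∎

## Appendix B Proofs of Theorem 3.3 and Corollary 4.1

Put $\kappa=1/\eta\in(1,2)$ and $L^*(a)=c^*a^\kappa\{\log(1/a)\}^\beta$. By (1), the target has $P^*(a)\sim L^*(a)$ as $a\to0$. Since $a^2=o\{L^*(a)\}$, formula (A.1) reduces tracking to a comparison of $L$ with $L^*$.

### B.1 A decomposition of the range of levels

In Appendices B.1 and B.2 we consider an arbitrary tracking model with $T$ large. Constants may depend on the target, $M$ and $T_0$, but not on $T$ or on the model.

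By (A.1), there is a constant $a_*\le1/e$ such that $L\asymp L^*$ on $[a_T,a_*]$. Lemma A.1(c) at $a_*$ then gives $1-\alpha\gtrsim1$, so Lemma A.1(b) holds with uniform constants. Also, whenever $a_T\le a\le Ra\le a_*$,
$$R^\kappa(1+\log R)^{-|\beta|}\lesssim \frac{L(Ra)}{L(a)}\lesssim R^\kappa(1+\log R)^{|\beta|}.\tag{B.1}$$

Call a function $f\ge0$ *slow* on an interval if $f(a')\lesssim(a'/a)f(a)$ for all $a\le a'$ in it. Call it *fast* if $f(a')\gtrsim(a'/a)^2f(a)$. Call knot $k$ *resonant* on the interval if it is saturated at exactly one site there and $L_k(a')\asymp(a'/a)^{1/\alpha}L_k(a)$.

**Lemma B.1.** *The range $[a_T,a_*]$ can be divided into at most $6K+5$ intervals with the following properties. In the interior of each, no knot changes its saturation status, and for each $k$, either $L_k$ is slow, or $L_k$ is fast, or knot $k$ is resonant.*

*Proof.* Cut the range at the levels where a knot becomes saturated at site 1. There are at most $K$ of them. Consider a resulting interval with left endpoint $a_0$, and put
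$$\xi=x(a)/x(a_0),\qquad\ell(\xi)=(\xi^\alpha-1)/\alpha.$$
For a tilted knot, $dp_k/d\log x=\alpha g_kr_k(1+r_k)^{\alpha-1}$ is within a factor 2 of $\alpha g_k\min(r_k,r_k^\alpha)$. For an untilted knot, this derivative is a multiple of $x^\alpha$. Integrating, we find that $p_k(a)-p_k(a_0)$ is within a factor 2 of a nonnegative multiple of $\xi-1$ if the knot is unsaturated, and of $\ell(\xi)$ if it is saturated.

Cut again at $e^4a_0$. On the *short* part to the left of this point, every nondecreasing function is fast. To the right, (A.2) gives $\xi\ge e^4$, and there are $A,B\ge0$ with
$$a\asymp a-a_0\asymp A(\xi-1)+B\ell(\xi).$$
The ratio $\ell(\xi)/(\xi-1)$ is strictly decreasing. Hence $\ell(\xi)$ is slow as a function of $a$, and so is $p_k$ for every saturated knot.

Cut once more where $A(\xi-1)=B\ell(\xi)$, which happens at most once. There are three cases.

- If $A(\xi-1)$ is the larger term, then $\xi\asymp a/A$, so $x$ is slow.
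- If $B\ell(\xi)$ is larger and $\alpha\ge1/4$, then $\xi^\alpha\asymp\ell(\xi)\asymp a/B$. Hence $x(a')\asymp(a'/a)^{1/\alpha}x(a)$.
- If $B\ell(\xi)$ is larger and $\alpha<1/4$, then $x$ is fast, because $\ell(\xi)\asymp a/B$ and
$$\frac{d\log\ell}{d\log\xi}=\frac{\alpha}{1-\xi^{-\alpha}}\le\alpha+\frac1{\log\xi}\le\frac12.$$

We have made at most $3K+2$ cuts. Do the same for site 2 and take the common refinement. On an interval contained in a short part, every $L_k$ is fast. On any other interval, apply Lemma A.1(b).

If knot $k$ is saturated at both sites, then $L_k\asymp\min(p_k,q_k)$ is slow. If it is saturated at neither, then $L_k$ is comparable to a multiple of $xy$, which is fast by (A.2). If it is saturated at site 2 only, then $L_k\asymp p_k\asymp\alpha g_kr_k$, which is a multiple of $x$, and the three cases above apply. Saturation at site 1 only is symmetric. ∎

On each of these intervals $I$, assign every knot to one class that it belongs to. Suppose that $[a/R,Ra]$ lies in the interior of $I$. The slow terms sum at $a$ to at most a constant times $R\,L(a/R)$. The fast terms sum to at most a constant times $R^{-2}L(Ra)$. By (B.1) and $1<\kappa<2$, each sum is at most $L(a)/4$ if $R$ is a sufficiently large constant.

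Fix such an $R$, and call the set of these levels $a$ the *core* of $I$. We have shown that
$$\sum_{k\ \rm resonant}L_k(a)\ge L(a)/2\quad\text{on every core}.\tag{B.2}$$
The part of $[a_T,a_*]$ outside the cores has measure $O(K)$ with respect to $da/a$.

### B.2 Lower bounds

**Part (a).** Let $N=\log\log T$. We prove that
$$K\ge\frac{N-2\log N}{\log\kappa}-o(1),\tag{B.3}$$
and may therefore assume that $K\le N/\log\kappa$.

A knot saturated at exactly one site satisfies $L_k\le\min(p_k,q_k)\le\sigma_k\le\max(p_k,q_k)\le a$. By (B.2), for each level $a$ in a core there is thus a knot with
$$L(a)/(2K)\le\sigma_k\le a .$$
Write $v=\log(1/a)$ and $v_k=\log(1/\sigma_k)$. If $v\ge N^2$, then
$$v\le v_k\le\kappa v+|\beta|\log v+\log K+O(1)\le\kappa e^{\varepsilon}v,\qquad\varepsilon=O(N^{-2}\log N).$$
So these values of $v$ are covered by the at most $K$ intervals $[v_k/(\kappa e^\varepsilon),v_k]$.

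Now measure sets by $dv/v$. Each covering interval has measure $\log\kappa+\varepsilon$. The range $[N^2,\log(1/a_T)]$ has measure $N-2\log N+o(1)$, and its part outside the cores has measure $O(K/N^2)=o(1)$. Since $K\varepsilon=o(1)$, this proves (B.3).

**Part (b).** For $a\le a'$ in one core, (B.2) gives $L(a')\asymp(a'/a)^{1/\alpha}L(a)$. Compare this with $L^*$ and use $|1/\alpha-\kappa|\ge|\alpha-\eta|$ to obtain
$$|\alpha-\eta|\log(a'/a)\le O(1)+|\beta|\{\log\log(1/a)-\log\log(1/a')\}.$$
Summing over the cores and adding their complement yields $|\alpha-\eta|\log T\le O(K)+|\beta|N$. By (B.3), the right-hand side is $O(K)$.

**Part (c).** Let $g_k\equiv g$ and $\sigma=g\psi(1)\ge\alpha g\log2$. Below the level $\sigma$ no knot is saturated, so $L$ is fast there. By (B.1), this forces $\sigma\lesssim a_T$, whence
$$\alpha g\lesssim1/T.\tag{B.4}$$

Next, $g+p_k=(\gamma+w_{k1}x)^\alpha$. So (A.2) gives $p_k(Ra)\le R\{g+p_k(a)\}$ for every $R\ge1$, and likewise for $q_k$. Moreover, $\min(p_k,q_k)\lesssim g+L_k$ by Lemma A.1(b). Consequently,
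$$L(Ra)\le\sum_k\min\{p_k(Ra),q_k(Ra)\}\lesssim R\{Kg+L(a)\}.$$
Take $Ra=a_*$ with $R$ a large constant. By (B.1), the term in $L(a)$ can be absorbed on the left, which leaves $Kg\gtrsim1$. Together with (B.4), this gives $K\gtrsim\alpha T$.

It remains to prove a bound that is free of $\alpha$. We may assume that $K\le T^{1-\eta}$. Put $a=DK/T$, where $D\ge2$ is a constant to be chosen. Since $g\gtrsim1/K$ and $K^2=o(T)$, we have $a\ge a_T$ and $3a\le\min(g,a_*)$ for large $T$. Up to the level $3a$, the derivative
$$\frac{dp_k}{d\log x}=\alpha(g+p_k)\frac{r_k}{1+r_k}$$
is at most $2\alpha g$, and it is at least $\alpha g/2$ for a saturated knot. The same holds at site 2. Over each of $[a,2a]$ and $[2a,3a]$, both $\log x$ and $\log y$ therefore increase by at least $a/(2K\alpha g)$. By (B.4), this is at least $cD$ for a constant $c>0$.

Suppose that no knot is saturated at both sites at the level $2a$. Then
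$$L_k\asymp\alpha g\min(r_k,s_k)\min\{1,\max(r_k,s_k)\}\quad\text{on }[a,2a],$$
so $L(2a)\gtrsim e^{cD}L(a)$. This contradicts (B.1) when $D$ is large.

Hence some knot is saturated at both sites throughout $[2a,3a]$. It has $p_k(3a),q_k(3a)\ge a/(4K)$, so that $L(3a)\gtrsim a/K$. Thus $K(K/T)^{\kappa-1}\gtrsim(\log T)^{-|\beta|}$, which gives $K\ge T^{1-\eta-o(1)}$.

### B.3 Upper bound in part (a)

*Construction.* Take $\alpha=\eta$. Fix an integer $m\ge1$ and a constant $b>0$, and put
$$\mu=\kappa^{1/m},\qquad z_n=\exp(-\mu^n-n^2),\qquad b_n=b\mu^{n\beta}.$$
Give each site an untilted knot with weight 1 there and weight 0 at the other site. For $n_0\le n\le n_1$, add a shared knot with
$$g_n=b_nz_n/\alpha,\qquad r_n=x/z_{n+m},\qquad s_n=y/z_n .$$
Below, limits are taken as $n_0\to\infty$. They are uniform in $n_1$ and in the levels $a$ for which $z_{n_1}\le x\le z_{n_0+m}$.

*Margins.* We have $\psi(r)\le r^\alpha$ and $\alpha\mu^m=1$. The shared knots therefore add at most $x^\alpha S$ to the first margin and $y^\alpha S$ to the second, where
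$$S=\sum_{n\ge n_0}g_nz_{n+m}^{-\alpha}=\alpha^{-1}\sum_{n\ge n_0}b_n\,e^{-n^2+\alpha(n+m)^2}=o(1).$$
The untilted knots contribute $x^\alpha$ and $y^\alpha$. Hence $x\sim y\sim a^\kappa$.

*Joint tail.* Let $\theta(s)=\psi(s)/(\alpha s)$, and write $L_j=b_jyW_j$. Lemma A.1(a) gives
$$\theta(s_j)\,\phi\{r_j/(1+s_j)\}\le W_j\le\theta(s_j)\,\phi(r_j)\le\min(1,\;r_j,\;s_j^{\alpha-1}/\alpha).$$
Choose $n$ to minimize $|\log(x/z_n)|$, and put $\varrho=x/z_n$. Then $n_0+m\le n\le n_1$. For every $j\ge n_0$, the triangle inequality gives
$$|\log(x/z_j)|\ge\tfrac12|\log(z_n/z_j)|\ge n_0|j-n|.$$
This determines every term.

- For $j>n$ we have $W_j\lesssim e^{-(1-\alpha)n_0(j-n)}$, and for $j<n-m$ we have $W_j\le e^{-n_0(n-m-j)}$. These indices contribute $o(b_n)$ to $\sum_jb_jW_j$.
- For $n-m<j<n$ we have $r_j\to\infty$ and $s_j\to0$, so $W_j\to1$.
- For $j=n$ we have $s_j\sim\varrho$ and $r_j/(1+s_j)\to\infty$, so $W_j=\theta(\varrho)+o(1)$.
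- For $j=n-m$ we have $r_j=\varrho$ and $s_j\to0$, so $W_j=\phi(\varrho)+o(1)$.

Write $\log(1/x)=\mu^{n+v}$. Then $|v|\le1+o(1)$ and $\log(1/a)\sim\alpha\mu^{n+v}$, so
$$\frac{L(a)}{L^*(a)}=\frac{b\,\mu^{-v\beta}}{c^*\alpha^\beta}\Big\{\theta(\varrho)+\sum_{i=1}^{m-1}\mu^{-i\beta}+\kappa^{-\beta}\phi(\varrho)\Big\}+o(1).\tag{B.5}$$

*Arbitrary tolerance.* For large $m$, the sum in (B.5) is of order $m$ and does not depend on $a$. The other two terms in the braces are bounded, and $\mu^{-v\beta}=1+O(1/m)$. A suitable $b$ therefore makes the ratio $1+O(1/m)+o(1)$. Any tolerance $M>1$ is met by taking first $m$ and then $n_0$ large.

*The case $m=1$.* We have $1-\phi(s)=\psi'(s)/\alpha$, which lies between $\alpha\theta(s)$ and $\theta(s)$. Since $\theta\le1$, it follows that
$$1\le\theta(s)+\phi(s)\le2-\alpha.$$
Also $\log\varrho=n^2+\kappa^n(1-\kappa^v)$. Hence $\theta(\varrho)=o(1)$ if $v\le-1/n$, and $\phi(\varrho)=o(1)$ if $v\ge1/n$. Up to $o(1)$, we may thus assume that both $v$ and $v+1$ are replaced by their nearest points in $[0,1]$ in the expression
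$$\kappa^{-v\beta}\theta(\varrho)+\kappa^{-(v+1)\beta}\phi(\varrho).$$
The expression then lies between $\min(1,\kappa^{-\beta})$ and $(2-\alpha)\max(1,\kappa^{-\beta})$. The ratio of these bounds is $(2-\eta)\eta^{-|\beta|}$. If it is less than $M^2$, a suitable $b$ and a large $n_0$ keep (B.5) in a closed subinterval of $(1/M,M)$.

*Number of knots.* Fix $m$, $b$ and $n_0$ as above. Take $T_0$ so large that $x\le z_{n_0+m}$ for $a\le a_{T_0}$, and that the errors in (1) and (A.1) fit within the tolerance. For large $T$, the choice $n_1=\lceil\log(2\kappa\log T)/\log\mu\rceil$ ensures that $x\ge z_{n_1}$ for $a\ge a_T$. The model then tracks $\chi^*$ with
$$K\le m\,\frac{\log\log T}{\log\kappa}+O(1).$$
Together with (B.3), this proves part (a).

### B.4 Upper bounds in parts (b) and (c)

Here we use geometrically spaced scales. This device is familiar from the approximation of power laws by sums of exponentials (Feldmann and Whitt, 1998; Beylkin and Monzón, 2010).

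*Construction.* Fix $\alpha\in(0,1)$ and a small $\varepsilon>0$. The function $Q(v)=e^{(1-\kappa)v}\phi(e^v)$ is continuous and decays exponentially as $|v|\to\infty$. Let $J=\int Q$. Choose $h>0$ so that its Riemann sum over every translate of $h\mathbb Z$ is within $\varepsilon J$ of $J$. Then choose $D$ so that the terms with $|v|>D$ contribute at most $\varepsilon J$ to each such sum, even after multiplication by $(1+|v|)^{|\beta|}$. Put
$$f(z)=L^*(z)/z,\qquad z_n=e^{-nh},\qquad b_n=hf(z_n)/J,\qquad n_1=\lceil(\log T+D+1)/h\rceil .$$

Let $\nu=(1+\kappa)/2$. Let $g$ be the largest reciprocal of an integer with $g\le\varepsilon(1-e^{-h})z_{n_1}$, and let $g_n$ be the least integer multiple of $g$ with $g_n\ge z_n^\nu$. Give each site a knot with tilt 1, weight $1/\alpha$ there and weight 0 at the other site. For $n_0\le n\le n_1$, add a shared knot with this $g_n$ and with
$$r_n=x/z_n,\qquad s_n=b_ny/(\alpha g_n).$$

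*Margins.* Take $n_0$ to be a large constant. The shared knots add at most $x\sum_ng_n/z_n\le2\varepsilon x$ to the first margin, and at most $y\sum_nb_n\le\varepsilon y$ to the second. The other two knots contribute $\psi(x/\alpha)\sim x$ and $\psi(y/\alpha)\sim y$. So $x$ and $y$ both equal $a\{1+O(\varepsilon)\}$ for small $a$, uniformly in $T$.

*Joint tail.* Put $v_n=\log(x/z_n)$. Lemma A.1(a) gives
$$L_n\le b_ny\,\phi(r_n)=yf(x)\,\frac hJ\,Q(v_n)\Big(\frac{\log z_n}{\log x}\Big)^\beta.\tag{B.6}$$
The last factor is at most $(1+|v_n|)^{|\beta|}$, and it tends to one uniformly on $|v_n|\le D$ as $a\to0$.

For small $a\ge a_T$, every integer $n$ with $|v_n|\le D$ lies in $[n_0,n_1]$. For these indices $s_n=O\{L^*(a)/a^\nu\}\to0$, so Lemma A.1(a) shows that (B.6) is asymptotically an equality. Summing over $n$, we obtain $L(a)=L^*(a)\{1+O(\varepsilon)\}$ on $[a_T,a_{T_0}]$, for a large $T_0$ that does not depend on $T$.

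*Number of knots.* This model has $O(\log T)$ knots, which completes part (b).

A tilted knot contributes $g_k\psi(r_k+s_k)$ to the exponent. It can therefore be replaced by $g_k/g$ knots with tilt $g^{1/\alpha}$ and the same $r_k$ and $s_k$, without changing the distribution. Doing so for every knot gives a model with a common tilt and $(2+\sum_ng_n)/g=O(T)$ knots. This completes part (c) and the proof of Theorem 3.3. ∎

### B.5 Proof of Corollary 4.1

(a) The lower bound of order $\log\log T$ is (B.3). If two pairs have coefficients $\eta\ne\eta'$, then $\alpha$ is at distance at least $|\eta-\eta'|/2$ from one of them. The uniform bound in Theorem 3.3(b) then gives $K\gtrsim\log T$.

For the upper bounds, give each site one knot of its own and each pair its own family of shared knots. Follow Appendix B.3 if the correlations are equal, and Appendix B.4 otherwise. The families of the other pairs contribute nothing to the function $L$ of a given pair. They multiply the relative errors in its margins by at most $d-1$, so both constructions apply as before.

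(b) Let $a'\le a$ lie in one core. By (B.2), the resonant knots saturated at one of the two sites, say site 1, contribute at least $L(a)/4$ at the level $a$. At the pair of levels $(a',a)$, these knots are still saturated at site 1 only. Lemma A.1(b) gives
$$L_k(a',a)\asymp q_k(a)\asymp L_k(a).$$
Hence $\max\{P(a',a),P(a,a')\}\ge c\,P^*(a)$, where $c>0$ does not depend on $a$, $a'$, $T$ or the model.

Choose $\lambda$ with $2M\lambda^{-1/(1+\rho)}<c$. By (5), once $t$ exceeds a constant, the levels $a_{\lambda t}$ and $a_t$ cannot lie in the same core. Every core therefore has bounded measure with respect to $da/a$. There are at most $6K+5$ cores, and their complement has measure $O(K)$. Thus $\log T\lesssim K$. ∎
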